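# On the Computational Cost of One Corrupted Example in Mistake-Bounded Language Generation: A Random-Oracle Separation and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Han, Shi, Jiang and Gao [LHS+26] showed that, relative to a random oracle, a collection of closure dimension zero can force exponentially many mistakes on polynomial-query generators. They asked whether corrupted examples can make safe outputs harder to find. We show that one corrupted example can create the entire gap. For every constant $M\ge2$ we construct a random-oracle collection on which an unbounded generator never errs, and a polynomial-time generator makes at most $M$ mistakes on every clean enumeration. After one example of the canonical enumeration is replaced, every uniform polynomial-query generator errs, on some target, in an expected fraction $(1-M^{-1/2})^2-o(1)$ of $T=2^{\Omega(\lambda)}$ rounds. The exponent depends on the generator.

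We prove two limits on this separation, for deterministic clean generators. First, the surviving fraction $\Theta(M^{-1/2})$ is optimal. Second, for constant $M$ and efficiently samplable instances, failure in a constant fraction of $T$ rounds forces the clean generator to use outputs of $\Omega(T)$ bits in the random-oracle model. Our construction meets this bound. In the standard model, outputs of $o(T)$ bits imply infinitely-often public-key encryption, and compact private information retrieval gives the separation with outputs of $T^{\varepsilon}$ bits for polynomial $T$.

## 1 Introduction

An algorithm that learns from examples must use the good ones and survive the bad ones. In online prediction, surviving one bad example is cheap. Given an efficient learner with mistake bound $M$, run one copy for each example that might have to be omitted, and combine the copies by weighted majority [LW94]. The result is efficient and makes $O(M+\log T)$ mistakes in $T$ rounds.

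This reduction is unavailable in language generation [KM24, KPR26]. The copies may propose different strings, and no feedback says which proposals were valid. Unbounded generators can nevertheless tolerate noise on finite collections [KPR26, LRT26]. Li, Han, Shi, Jiang and Gao separated unbounded from query-bounded generation on clean data, and asked whether corruption can raise the query cost of generation further [LHS+26, Section 5].

We answer this question with a collection that is easy on all clean data and exponentially hard after one corruption. We then determine how far such an example can be strengthened.

**Main result.** Fix $M\ge2$ and put $\kappa_M=(1-M^{-1/2})^2$. Thus $\kappa_2>1/12$, and $\kappa_M\to1$ as $M$ grows. Almost surely over a random oracle, one collection of efficiently evaluable graph languages has the following properties (Theorem 3.4).

- **Unbounded generation.** The closure dimension is zero. An unbounded generator makes no mistakes, however many examples are corrupted.
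- **Clean generation.** A deterministic polynomial-time generator makes no oracle queries and at most $M$ mistakes on every clean stream.
- **One corruption.** Every uniform generator with $\mathrm{poly}(\lambda)(t+1)^d$ queries in round $t$ makes at least $(\kappa_M-o(1))T$ expected mistakes on some target, when one example of the canonical enumeration is replaced. Here $T=\Theta(2^{c\lambda})$, for any rational $0<c<1/(d+1)$.

**Two limits.** In this example, a fraction of about $2/\sqrt M$ of the outputs may still be valid, and the clean generator writes strings of $\Theta(T)$ bits. Both features are necessary up to constant factors.

Every deterministic $M$-mistake generator can be converted into one that keeps an expected $\Omega(M^{-1/2})$ fraction of its outputs valid after one corruption, for any given horizon $T\ge16(M+1)^2$ (Theorem 5.2).

The output length determines which assumptions are needed. The following table concerns constant $M$, a deterministic clean generator, and efficiently samplable instances that force $\Omega(T)$ mistakes.

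| Output length | Random-oracle model | Standard model, polynomial $T$ |
|---|---|---|
| $O(T)$ | possible (Remark 3.5) | follows from one-way functions (Theorem 4.2) |
| $o(T)$ | impossible (Theorem 5.7) | implies infinitely-often public-key encryption (Theorem 5.7) |
| $T^\varepsilon$, $0<\varepsilon<1$ | impossible | follows from compact private information retrieval (Theorem 4.2) |

The clean separation of [LHS+26] needs only a random oracle. For samplable instances, a separation caused by one corrupted example, with short outputs, needs strictly more.

### 1.1 Technique overview

**Missing examples help the clean generator.** The target contains all but one of $n$ predictable strings. While many of them are unrevealed, the clean generator spreads its outputs over them and rarely meets the exception. When few remain, it lists them. The target contains a string for every short list that includes the exception.

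**One false example removes this help.** The corrupted stream shows all $n$ strings and then continues with unpredictable values. No predictable string is fresh any longer, and a short list is unlikely to include the exception.

**Private retrieval compresses the list.** The claim that a small set contains a hidden position can be checked by recursive counting along one path of a binary tree. Private information retrieval (PIR) lets the generator supply the counts without learning the path.

**A fragile generator encrypts.** Publish the stream and the corrupted position. To encrypt a bit, run the clean generator on a random substream, always omitting the corrupted example when the bit is $1$. The holder of the seed decrypts by testing the output. A short output is sensitive to few positions, so an eavesdropper yields a short list of suspected positions. Omitting the suspects gives a new scheme. A potential argument shows that this can happen only a constant number of times.

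### 1.2 Computational context

The closest work is [LHS+26]. We use its game, its graph languages, and its planted-oracle coupling. The other results on generation that bear on our question restrict either computation or the quality of the data.

| Reference | Data | Result |
|---|---|---|
| [LHS+26] | clean | zero versus exponentially many mistakes under a query budget |
| [JKO26] | clean | polynomial-time generators, and cryptographic hardness |
| [RR25, BPZ26, LZ26] | noisy | information-theoretic separations between clean and noisy generation, already for one noisy example |
| [KPR26, LRT26] | noisy | mistake and regret bounds without computational limits |
| This paper | one corruption | constantly versus linearly many mistakes for efficient generators, with matching limits |

Several of our ideas have precedents. A block with one invalid point appears as an example in [LRT26]. Collapsing an interactive proof with PIR is the method of Kalai and Raz [KR09], and recursive counting is a standard way to certify the size of a set; compare [EKR04]. The fact that a short answer hides most database bits underlies [DMO00]. Degwekar, Nakkiran and Vaikuntanathan [DNV19] derive cryptography from the hardness of classification under test-time perturbations. Our alternative between an algorithm and an infinitely-often secure scheme is in the spirit of their work and of [HNO+18].

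**Scope.** Our collections are designed for the separation. The converse in Section 5.2 covers one corruption, a deterministic clean generator, and instances drawn by an efficient sampler.

**Organization.** Section 2 gives the model and the two cryptographic results used in the converse. Section 3 proves the random-oracle separation, and Section 4 removes the oracle. Section 5 proves the two limits. Section 6 lists what remains open.

## 2 Model and preliminaries

### 2.1 Generation from corrupted streams

For each $\lambda$, a collection contains infinite languages $L_s$ indexed by seeds $s$. We write $[n]=\{1,\dots,n\}$.

**Definition 2.1 (Generation game).** A *stream* is a finite or infinite sequence $X=(x_1,x_2,\dots)$ of distinct strings. A generator receives $1^\lambda$ and outputs $a_0$. In round $t\ge1$ it receives $x_t$ and outputs $a_t$. It may keep state, and it receives no feedback.

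For a target $L$, the output $a_t$ is *valid* if $a_t\in L\setminus\{x_1,\dots,x_t\}$, and a *mistake* otherwise. The number of mistakes in rounds $0,\dots,T-1$ is $\mathrm{mist}_{<T}$. An example outside $L$ is *corrupted*, and a stream without corrupted examples is *clean*.

An *$M$-mistake generator* is a deterministic generator that makes at most $M$ mistakes on every clean stream of every target.

A finite stream with one corrupted example extends to a complete enumeration of $L$ with one inserted string. Our lower bounds therefore also hold in the insertion model of [RR25].

A collection has *closure dimension zero* [LRT25] if, for every nonempty finite set contained in some target, the targets containing that set have infinite intersection.

As in [LHS+26], the random oracle $H$ assigns an independent uniform value $H(b,i)\in\{0,1\}^{|b|}$ to every nonempty string $b$ and every $i\in\mathbb N$. A *uniform* algorithm is a single probabilistic oracle machine. Resource-bounded machines are assumed to halt, and to respect their bounds, for all inputs, oracles and coins.

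### 2.2 Fragile instances

Let $M,\ell,T\ge1$ be computable integer functions of $\lambda$. The word *efficient* has one meaning in each model.

- In the **standard model**, it means uniform probabilistic polynomial time. The functions $M,\ell,T$ are polynomially bounded and computable in time $\mathrm{poly}(\lambda)$.
- In the **random-oracle model**, it means uniform with $\mathrm{poly}(\lambda,T)$ queries. For a generator we count the queries in rounds $t<T$. Probabilities include the choice of $H$.

**Definition 2.2 (Fragility).** Let $0<\delta\le1$ be constant. A *$\delta$-fragile instance with parameters $(M,\ell,T)$* consists of:

- a collection with an efficient membership test, given the seed;
- an efficient $M$-mistake generator $G$;
- an efficient sampler of triples $(s,X,j)$, where $X$ is a stream of length $T$, $j\in[T]$, and $x_i\in L_s$ for all $i\ne j$.

Two conditions must hold.

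1. The outputs of $G$ have at most $\ell$ bits on every clean stream formed from entries of a sampled $X$.
2. Every efficient generator has $\mathbb E[\mathrm{mist}_{<T}]\ge\delta T$ on the sampled target and stream, for all large $\lambda$.

The per-round budget $\mathrm{poly}(\lambda,t)$ of [LHS+26] gives the same notion, up to an arbitrarily small change in $\delta$. Indeed, a generator can idle for $\varepsilon T$ rounds, after which $\mathrm{poly}(\lambda,T)=\mathrm{poly}(\lambda,t)$.

### 2.3 Standard cryptographic tools

For a public-key scheme that encrypts one bit, the *advantage* of an algorithm $D$ is
$$
\mathrm{Adv}(D)=\mathbb P[D(pk,\mathrm{Enc}(1))=1]-\mathbb P[D(pk,\mathrm{Enc}(0))=1].
$$
Equivalently, $D$ guesses a uniform encrypted bit with probability $(1+\mathrm{Adv}(D))/2$. The *decryption advantage* is defined in the same way, with access to the secret key.

**Fact 2.3 ([BM09, Theorem 1.2], improving [IR89]).** Suppose that Alice and Bob each make at most $Q$ random-oracle queries in a protocol, and that their outputs agree with probability at least $\rho$. For every $0<\varepsilon<\rho$, an eavesdropper making $O(Q^2/\varepsilon^2)$ queries guesses Bob's output with probability at least $\rho-\varepsilon$.

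For uniform parties the eavesdropper can be taken uniform. By König's lemma, the parties have finitely many executions at each $\lambda$, so a best strategy within the query bound can be found by exhaustive search.

**Fact 2.4 ([HR05]).** Let $\alpha,\beta>0$ be constants with $\alpha^2>\beta$. Suppose that a polynomial-time scheme has decryption advantage at least $\alpha$, and that every polynomial-time eavesdropper has advantage at most $\beta$ for all large $\lambda$. Then semantically secure public-key encryption exists.

The proof of Fact 2.4 is a uniform black-box reduction that preserves $\lambda$. If the security hypothesis holds along a fixed infinite set of lengths, the conclusion holds along that set. We call the resulting scheme *infinitely-often* secure.

## 3 The separation

We first describe a template and analyze its clean generator. We then instantiate the template with a random oracle and prove the lower bound.

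Fix $M\ge2$. For a *scale* $h\in[\lambda]$, put
$$
n=2^h,\qquad u=\lceil n/\sqrt M\rceil,\qquad T=Mu.
$$
Then $u\le n<T\le M2^\lambda$. As $h\to\infty$,
$$
(T-n)(1-u/n)=(\kappa_M-o(1))\,T. \tag{3.1}
$$

Fix an injection $\iota$ from $\{0,1\}^*\times\mathbb N$ into the integers greater than $M2^\lambda$. We choose it to be computable and invertible in polynomial time, with the bit length of $\iota(z,k)$ between $|z|$ and $O(\lambda+|z|+\log k)$.

**Definition 3.1 (Template).** A seed determines:

- a scale $h$ and a position $j\in[n]$;
- a *hint* $q$, from which $h$ can be read;
- a *password* $w$ and *pads* $r_i$ for $n<i\le T$, all in $\{0,1\}^\lambda$;
- a set $\mathrm{Acc}$ of nonempty strings.

Its language is the graph $\{\langle\lambda,i,v(i)\rangle:i\in\mathbb N\}$, where
$$
v(i)=\begin{cases}
(\mathsf{hint},q)&\text{if }i\in[n]\setminus\{j\},\\
(\mathsf{pad},q,r_i)&\text{if }n<i\le T,\\
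\mathsf{accept}&\text{if }i=\iota(z,k)\text{ with }z\in\mathrm{Acc},\\
(\mathsf{key},w)&\text{otherwise.}
\end{cases}
$$
We require two properties.

- **(C1) Certificates.** A deterministic polynomial-time algorithm $\mathrm{Cert}$ takes $1^\lambda$, $q$ and the indicator vector of a set $K\subseteq[n]$. If $j\in K$ and $|K|\le u$, then $\mathrm{Cert}(q,K)\in\mathrm{Acc}$.
- **(C2) A common string.** For every $\lambda$, some string $z_\lambda$ belongs to $\mathrm{Acc}$ for all seeds at that $\lambda$.

The *planted stream* lists the points with indices $1,\dots,T$ in order, except that the $j$th point is replaced by $\langle\lambda,j,(\mathsf{hint},q)\rangle$. Its only corrupted example is this replacement.

**Lemma 3.2 (Easiness).** A collection following the template has closure dimension zero, and an unbounded generator makes no mistakes on any stream. The collection also has a polynomial-time $M$-mistake generator $G$ that uses no oracle.

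*Proof.* By (C2), all targets at length $\lambda$ contain the infinitely many points $\langle\lambda,\iota(z_\lambda,k),\mathsf{accept}\rangle$. Targets at different lengths are disjoint. Hence the closure dimension is zero, and an unbounded generator can always output a fresh common point.

The generator $G$ outputs the empty string in round $0$. In round $t\ge1$ it applies the first rule that fits.

1. If it has seen a value $(\mathsf{key},w)$, it outputs $\langle\lambda,\iota(\epsilon,k),(\mathsf{key},w)\rangle$. Here $\epsilon$ is the empty string, and $k$ is least such that the point is fresh.
2. If it has seen $\mathsf{accept}$ at an index $\iota(z,k')$, it outputs $\langle\lambda,\iota(z,k),\mathsf{accept}\rangle$, with $k$ least such that the point is fresh.
3. Otherwise every example so far contains $q$. Let $U_t\subseteq[n]$ be the set of unrevealed indices in $[n]$.
   - (a) If $|U_t|\le u$, it outputs $\langle\lambda,\iota(\mathrm{Cert}(q,U_t),1),\mathsf{accept}\rangle$.
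   - (b) If $|U_t|>u$, it outputs $\langle\lambda,i,(\mathsf{hint},q)\rangle$, where $i\in U_t$ has been chosen least often under this rule. Ties go to the smallest index.

Consider a clean stream. Rules 1 and 2 give valid outputs. Under rule 3 we have $j\in U_t$, since $v(j)$ is a key value. So rule 3(a) gives a valid output by (C1), and rule 3(b) errs only when it chooses $j$.

Suppose that $j$ is chosen for the $M$th time in round $t$. Every element of $U_t$ has then been chosen at least $M-1$ times before. Moreover, the $t$ revealed indices lie in $[T]\setminus U_t$. Therefore
$$
(M-1)|U_t|\le t\le T-|U_t|. \tag{3.2}
$$
This gives $|U_t|\le T/M=u$, contrary to rule 3(b). Thus $j$ is chosen at most $M-1$ times. Including round $0$, there are at most $M$ mistakes.

Rule 3(b) needs to inspect only $O(t)$ indices. Rule 3(a) applies only when $t\ge n-u$, which implies $n\le4(t+1)$. Hence $G$ runs in polynomial time. ∎

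By round $n$ of the planted stream, all hint points have been revealed. Consequently:

> **(V)** For $n\le t<T$, a valid output either has the value $(\mathsf{key},w)$, or is a pad point of the target with index greater than $t$, or has an index $\iota(z,k)$ with $z\in\mathrm{Acc}$.

**The random-oracle collection.** The seeds of $\mathcal C_M$ are the triples $(b,h,j)$ with $b\in\{0,1\}^\lambda$, $h\in[\lambda]$ and $j\in[2^h]$. Set $q=h$, $w=b$ and $r_i=H(b,i)$. Writing $\chi_K$ for the indicator vector of $K$, set
$$
\mathrm{Acc}=\{0\,\mathrm{bin}(y):H(0^\lambda,y)=0^\lambda\}\ \cup\ \{1\chi_K:K\subseteq[n],\ |K|\le u,\ j\in K\}.
$$
Property (C1) holds with $\mathrm{Cert}(q,K)=1\chi_K$. Property (C2) holds almost surely, because each row $H(0^\lambda,\cdot)$ has infinitely many independent entries.

The planted stream does not depend on $j$. Call a run on this stream *lucky* if some output $a_t$ with $t<T$

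1. has the value $(\mathsf{key},b)$, or
2. is a pad point of the target with index greater than $t$, or
3. has an index $\iota(0\,\mathrm{bin}(y),k)$ with $H(0^\lambda,y)=0^\lambda$.

This event does not depend on $j$ either.

**Lemma 3.3 (Hardness of the planted stream).** Fix $\lambda$ and $h$. Let $A$ be a generator making at most $Q$ queries in rounds $t<T$. Over uniform $b$, the oracle and the coins of $A$,
$$
\mathbb P[\text{lucky}]\le(2Q+3T+1)\,2^{-\lambda}.
$$
On every run that is not lucky, the average of $\mathrm{mist}_{<T}$ over $j\in[n]$ is at least $(T-n)(1-u/n)$.

*Proof.* Sample independently a random oracle $g$, a uniform row $r=(r_i)_{i\in\mathbb N}$, the string $b$, and the coins. Let $H$ be $g$ with row $b$ replaced by $r$. Then $H$ is a random oracle independent of $b$. The *shadow run* gives $A$ the same stream and coins, but answers its queries with $g$. This run is independent of $b$.

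Let $E$ be the event that $b$ equals $0^\lambda$, a row queried in the shadow run, or the password in one of its $T$ outputs. Then $\mathbb P[E]\le(1+Q+T)2^{-\lambda}$. Outside $E$, the two runs coincide, alternative 1 fails, and $H(0^\lambda,\cdot)=g(0^\lambda,\cdot)$.

The shadow output in round $t$ is independent of $(r_i)_{i>t}$. So alternative 2 has probability at most $T2^{-\lambda}$ in the shadow run.

For alternative 3, append to the shadow run one query $(0^\lambda,y)$ for each output that names an integer $y$. Each new query to this row of $g$ returns $0^\lambda$ with probability $2^{-\lambda}$. The total probability is at most $(Q+T)2^{-\lambda}$. Adding the three bounds proves the first claim.

Now fix a run that is not lucky and a round $n\le t<T$. By (V), the output can be valid for $j$ only if it names a set $K\ni j$ with $|K|\le u$. It is therefore valid for at most $u$ values of $j$. Sum over the $T-n$ rounds. ∎

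**Theorem 3.4 (The price of one corrupted example).** Fix $M\ge2$. Almost surely over $H$, the collection $\mathcal C_M$ has the following properties.

1. **(Evaluable.)** Given the seed, $v(i)$ is computable in time $\mathrm{poly}(\lambda+\log i)$ with at most one query.
2. **(Easy without resource bounds.)** The closure dimension is zero, and an unbounded generator makes no mistakes on any stream.
3. **(Easy on clean streams.)** There is a polynomial-time $M$-mistake generator that makes no queries.
4. **(Hard after one corruption.)** Let $A$ be a uniform generator with at most $\mathrm{poly}(\lambda)(t+1)^d$ queries in round $t$. Let $0<c<1/(d+1)$ be rational. For all large $\lambda$, the planted stream of some target of scale $\lfloor c\lambda\rfloor$ gives
$$
\mathbb E_A[\mathrm{mist}_{<T}]\ge(\kappa_M-o(1))\,T,\qquad T=\Theta(2^{c\lambda}).
$$

*Proof.* Part 1 follows from the definition. Parts 2 and 3 are Lemma 3.2.

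For part 4, fix $A$ and $c$. The number of queries is $Q\le\mathrm{poly}(\lambda)T^{d+1}$. Let $f_\lambda(H)$ be the probability of a lucky run, over $b$ and the coins. Since $c(d+1)<1$, Lemma 3.3 gives $\sum_\lambda\mathbb E_H f_\lambda<\infty$. Hence $f_\lambda(H)\to0$ almost surely.

For such an oracle, the average of $\mathbb E_A[\mathrm{mist}_{<T}]$ over $(b,j)$ is at least
$$
(1-f_\lambda(H))(T-n)(1-u/n).
$$
Some target does at least as badly as the average, and (3.1) applies. There are countably many pairs $(A,c)$, so one event of probability one serves for all of them. ∎

**Remark 3.5 (Output length).** Take $h=\lceil\sqrt\lambda\rceil$ and sample $(b,j)$ uniformly. By Lemma 3.3, this instance is $\delta$-fragile for every $\delta<\kappa_M$. On clean entries of the planted stream, $G$ uses only rule 3. Hence $\ell=O(n+\lambda)=O(T)$.

**Remark 3.6 (One clean mistake).** If the collection is restricted to the scale $\lceil\sqrt\lambda\rceil$, then $G$ knows $q$ in advance and can use rule 3 in round $0$. Inequality (3.2) still holds. The case $M=2$ then separates *one* clean mistake from $2^{\Omega(\sqrt\lambda)}$ mistakes after one corruption. Zero clean mistakes allow no such query separation: a zero-mistake generator can be fed its own outputs and needs no examples.

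## 4 Beyond the random oracle

A pseudorandom function can replace the oracle in Section 3. Shortening the certificates takes a stronger primitive.

**Definition 4.1 (Compact PIR).** A client holds an address in $\{0,1\}^d$, where $d\le\lambda$. Using coins $\rho$, it computes a query in time $\mathrm{poly}(\lambda)$. A deterministic server holds $2^d$ bits and computes an answer of $\mathrm{poly}(\lambda)$ bits in time $\mathrm{poly}(\lambda,2^d)$. From the address, $\rho$ and the answer, the client decodes the addressed bit in time $\mathrm{poly}(\lambda)$.

Decoding must be correct for all coins. For $d=O(\log\lambda)$, queries for any two addresses must be indistinguishable to polynomial-size circuits.

Longer entries are retrieved by answering the same query once for each bit. Lipmaa's protocol [Lip05] gives compact PIR under the decisional composite residuosity assumption. On the negligible fraction of coins where key generation fails, the client can send its address openly.

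PIR implies one-way functions [BIKM99], which imply pseudorandom functions [HILL99, GGM86]. All assumptions in this section are against polynomial-size circuits.

**Theorem 4.2 (Standard-model separation).** Fix $M\ge2$ and $0<\delta<\kappa_M$.

1. If one-way functions exist, there is an oracle-free collection with properties 1–3 of Theorem 3.4 and the following further property. For every integer $\tau\ge1$, it has a $\delta$-fragile instance with $T=\Theta(\lambda^\tau)$ and $\ell=O(T)$.
2. If compact PIR exists, the same holds with $\ell$ bounded by one polynomial in $\lambda$, independent of $\tau$.

In part 2, choosing $\tau$ large gives $\ell\le T^\varepsilon$ for any fixed $\varepsilon>0$.

*Proof.* **Step 1 (the common part).** A seed contains $h$, $j$, a password $w$, and a key $b$ for a pseudorandom function $F$. Set $r_i=F_b(i)$. A string beginning with $0$ is accepted exactly when its length is at least $2^\lambda$. This padding gives (C2).

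The sampler sets $h=\lceil\tau\log_2\lambda\rceil$, chooses all other parts of the seed independently and uniformly, and outputs the planted stream.

Fix a polynomial-time generator $A$. The stream is independent of $w$, so $A$ outputs the password with negligible probability. By the security of $F$, it outputs a future pad with negligible probability. For large $\lambda$, it cannot write an accepted string beginning with $0$.

By Lemma 3.2, (V) and (3.1), it remains to define the accepted strings beginning with $1$ so that (C1) holds and, in each round,
$$
\mathbb P[A\text{ names an accepted string beginning with }1]\le u/n+\mathrm{negl}(\lambda). \tag{4.1}
$$
For part 1, use $q=h$ and the strings $1\chi_K$ of Section 3. The stream is independent of $j$, which gives (4.1).

**Step 2 (short certificates).** For part 2, identify $[n]$ with $\{0,1\}^h$ and write $j=j_1\cdots j_h$. Add independent coins $\rho_0,\dots,\rho_{h-1}$ to the seed. Let $q_d$ be the PIR query for the address $j_1\cdots j_d$ with coins $\rho_d$. The hint is $q=(h,q_0,\dots,q_{h-1})$.

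A string $1\langle z_0,\dots,z_{h-1}\rangle$ is tested as follows. Start with $\nu_0=u$. For $d=0,\dots,h-1$, decode $z_d$ as an answer to $q_d$, obtaining a pair $(m_0,m_1)$ of nonnegative integers. Set
$$
\nu_{d+1}=\begin{cases}
m_{j_{d+1}}&\text{if decoding succeeds and }m_0+m_1\le\nu_d,\\
0&\text{otherwise.}
\end{cases}
$$
Accept if $\nu_h\ge1$.

Given $K$, let $K(\sigma)$ count its elements with prefix $\sigma$. The algorithm $\mathrm{Cert}$ answers $q_d$ with the database whose entry at $\sigma\in\{0,1\}^d$ is $(K(\sigma0),K(\sigma1))$. If $|K|\le u$, then $\nu_d=K(j_1\cdots j_d)$ for every $d\ge1$. This proves (C1). Since $h\le\lambda$, hints and certificates have a fixed polynomial length, and so do the outputs of rule 3.

**Step 3 (soundness).** Fix a round and apply the test to the output of $A$. For an output of any other form, put $\nu_1=\dots=\nu_h=0$.

Fix $d$. Consider the hybrid experiment in which $q_{d+1},\dots,q_{h-1}$ are replaced throughout the stream by queries for all-zero addresses. The numbers $\nu_d$ and $\nu_{d+1}$ can be computed without $\rho_{d+1},\dots,\rho_{h-1}$. They lie in $[0,u]$, and $u$ is polynomial. By PIR privacy, their expectations change negligibly in the hybrid.

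In the hybrid, $j_{d+1}$ is uniform and independent of the joint value of the view of $A$, the prefix $j_1\cdots j_d$, and $\rho_0,\dots,\rho_d$. These data determine $\nu_d$ and the pair decoded from $z_d$. Conditioned on them, the expectation of $\nu_{d+1}$ is at most $\nu_d/2$. Hence, in the real experiment,
$$
\mathbb E\,\nu_{d+1}\le\tfrac12\,\mathbb E\,\nu_d+\mathrm{negl}(\lambda).
$$
Security against circuits makes the error term uniform in $d$ and in the round. Therefore $\mathbb P[\nu_h\ge1]\le\mathbb E\,\nu_h\le u/n+\mathrm{negl}(\lambda)$, which is (4.1). ∎

## 5 Limits of the separation

Both limits come from hiding some examples from the clean generator. This needs care, because the generator may output a hidden example, and that output is no longer fresh.

Let $G$ be an $M$-mistake generator and let $U\subseteq[T]$. The generator $G_U$ runs $G$ internally and copies its output in round $0$. In round $t\ge1$ it proceeds as follows.

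1. If $t\notin U$, pass $x_t$ to $G$. Otherwise *hold* $x_t$.
2. While the latest output of $G$ is a held example that $G$ has output at least $M+1$ times, stop holding that example and pass it to $G$.
3. Return the latest output of $G$.

Each example is passed at most once, so $G_U$ uses at most $T$ outputs of $G$ in rounds $t<T$.

**Lemma 5.1 (Withholding).** Suppose that $U$ contains every corrupted position. Then the stream passed to $G$ is clean, and
$$
\mathrm{mist}_{<T}(G_U)\le M+(M+1)|U|.
$$

*Proof.* The first corrupted example passed to $G$ would have to be passed in step 2. Then $G$ would have output it $M+1$ times on a clean stream, which is impossible.

Allow one mistake for each round in $U$. Each remaining round returns a newly computed output of $G$. If that output is a mistake for $G_U$, then either it is a mistake in the internal game or it is a currently held example. The first case occurs at most $M$ times. In the second case step 2 has stopped, so $G$ has output that example at most $M$ times so far. The second case therefore occurs at most $M|U|$ times. ∎

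### 5.1 Why some outputs must survive

**Theorem 5.2 (Surviving fraction).** Let $G$ be an $M$-mistake generator for any collection, and let $T\ge16(M+1)^2$. There is a randomized generator, given $T$ and using one run of $G$, with the following guarantee. On every stream with at most one corrupted example, its expected number of valid outputs in rounds $t<T$ is at least
$$
\frac{T}{32\sqrt{M+1}}.
$$

*Proof.* Put $\mu=M+1$, $\omega=\lfloor T/(4\mu)\rfloor$ and $k=\lceil\sqrt\mu\rceil$. Then $\omega\ge T/(8\mu)$ and $k\omega\le T$. Split $[k\omega]$ into $k$ intervals of length $\omega$. With probability $1/2$, run $G$ unchanged. Otherwise run $G_U$ for a uniformly chosen interval $U$.

Suppose that a corrupted position lies in $[k\omega]$. Its interval is chosen with probability $1/(2k)\ge1/(4\sqrt\mu)$. By Lemma 5.1, that run makes at most $M+T/4\le T/2$ mistakes. The expected number of valid outputs is at least $T/(8\sqrt\mu)$.

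Otherwise the first $k\omega$ examples are clean. The unchanged generator then has at least $k\omega-M\ge T/(16\sqrt\mu)$ valid outputs, and it is chosen with probability $1/2$. ∎

Since $1-\kappa_M<2/\sqrt M$, Theorems 3.4 and 5.2 determine the worst-case surviving fraction as $\Theta(M^{-1/2})$.

### 5.2 Why short outputs require public-key encryption

Fix a $\delta$-fragile instance in either model. Define the constants
$$
\gamma=\delta^2/8,\qquad R=\lceil16/\gamma\rceil,\qquad S=\lfloor4/\gamma\rfloor+1.
$$
Put $\mu=M+1$. Let $p$ be the power of two in $\bigl(\delta/(8\mu R),\,\delta/(4\mu R)\bigr]$, and let
$$
B=\frac{16(\ell+1)}{p\gamma^2}.
$$
Since $B=O_\delta(M\ell)$, there is a constant $C_\delta$ such that $T\ge C_\delta M^2\ell$ implies
$$
T\ge\frac{4R\mu\,(SRB+2)}{\delta}. \tag{5.1}
$$
Let $I_0$ be the set of lengths at which $T\ge C_\delta M^2\ell$. We work at these lengths.

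Split the rounds $0,\dots,T-1$ into $R$ consecutive nonempty blocks, each of size at most $2T/R$. Let $e(t)$ be the block containing $t$.

A *filter of size $k$* is an efficient randomized algorithm that reads the stream online. Before block $e$ begins, it outputs a set $\Lambda_e\subseteq[T]$ with $|\Lambda_e|\le k$. Its *potential* is
$$
\Phi(\Lambda)=\mathbb P[j\in\Lambda_{e(t)}],
$$
where $(s,X,j)$ is sampled and $t$ is an independent uniform round.

Let $Y_t(U)$ be the output of $G_U$ in round $t$ on $X$, replaced by $\bot$ if it has more than $\ell$ bits. It has at most $2^{\ell+1}$ possible values and can be computed from $U$ and $x_{\le t}=(x_1,\dots,x_t)$. Throughout, $V$ is a fresh random set containing each element of $[T]$ independently with probability $p$.

**The scheme $\Pi_\Lambda$.**

- *Keys.* Sample $(s,X,j)$, run the filter, and choose a uniform round $t$. The public key is $(x_{\le t},\Lambda_{e(t)},j)$. The secret key is $(s,x_{\le t})$.
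- *Encryption.* Encrypt $0$ as $Y_t(\Lambda_{e(t)}\cup V)$, and encrypt $1$ as $Y_t(\Lambda_{e(t)}\cup V\cup\{j\})$.
- *Decryption.* Output $1$ exactly when the ciphertext lies in $L_s\setminus\{x_1,\dots,x_t\}$.

**Lemma 5.3 (Fragility gives decryption).** If $\Lambda$ has size at most $SRB$, then $\Pi_\Lambda$ has decryption advantage at least $\delta/2$ for all large $\lambda\in I_0$.

*Proof.* The filter is online, so outputting $Y_t(\Lambda_{e(t)}\cup V)$ in round $t$ defines an efficient generator. By fragility, an encryption of $0$ is valid with probability at most $1-\delta$.

For encryptions of $1$, fix everything except $t$. Apply Lemma 5.1 once for each block $e$, with $U=\Lambda_e\cup V\cup\{j\}$. The internal stream is clean, so no output is replaced by $\bot$. After averaging, the probability of an invalid ciphertext is at most
$$
\frac RT\Bigl(M+\mu\,(SRB+pT+1)\Bigr)\le\frac{R\mu\,(SRB+2)}T+R\mu p\le\frac\delta2,
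$$
by (5.1) and the choice of $p$. Subtract the two probabilities of validity. ∎

**Lemma 5.4 (Short outputs have few influential positions).** If a function $Y$ on subsets of $[T]$ takes at most $2^{\ell+1}$ values, then
$$
\sum_{i=1}^T d_{\mathrm{TV}}\bigl(Y(V\cup\{i\}),\,Y(V)\bigr)^2\le\frac{\ell+1}p.
$$

*Proof.* Let $V_i$ indicate the event $i\in V$, and let $d_i$ be the $i$th distance. The law of $Y(V\cup\{i\})$ is the law of $Y(V)$ conditioned on $V_i=1$. Pinsker's inequality therefore gives $I(V_i;Y(V))\ge2p\,d_i^2$, with information measured in nats. The $V_i$ are independent, so
$$
\sum_i I(V_i;Y(V))\le I(V;Y(V))\le(\ell+1)\ln2.\qquad∎
$$

**Lemma 5.5 (An eavesdropper improves the filter).** Let $\Lambda$ be a filter of size $k$, and let $D$ be efficient. There is a filter $\Lambda'$ of size $k+RB$ such that
$$
\Phi(\Lambda')\ge\Phi(\Lambda)+\gamma/4
$$
at every $\lambda\in I_0$ where $D$ has advantage greater than $\gamma$ against $\Pi_\Lambda$.

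*Proof.* **Step 1 (test every position).** Condition on the oracle, the stream and the sets $\Lambda_e$. For a block $e$ and a position $i\in[T]$, define
$$
\begin{aligned}
\Delta_{e,i}={}&\mathbb P\bigl[D\bigl((x_{\le t},\Lambda_e,i),\,Y_t(\Lambda_e\cup V\cup\{i\})\bigr)=1\bigr]\\
&-\mathbb P\bigl[D\bigl((x_{\le t},\Lambda_e,i),\,Y_t(\Lambda_e\cup V)\bigr)=1\bigr].
\end{aligned}
$$
The probabilities are over $V$, the coins of $D$, and a uniform $t$ in block $e$. Then
$$
\mathrm{Adv}(D)=\mathbb E\,\Delta_{e(t),j},\qquad \Delta_{e,i}=0\ \text{ for }i\in\Lambda_e. \tag{5.2}
$$
For fixed $t$ and $i$, the two terms apply the same test to the two distributions in Lemma 5.4. That lemma and Jensen's inequality give $\sum_i\Delta_{e,i}^2\le(\ell+1)/p$. Hence at most $B$ positions satisfy $\Delta_{e,i}\ge\gamma/4$.

**Step 2 (list the suspects).** At the end of block $e$, both experiments can be sampled without knowing $s$ or $j$. Use $O(\gamma^{-2}\log(T/\gamma))$ trials for each $i$. By Hoeffding's inequality, all $T$ estimates are within $\gamma/8$ of the true values, except with probability $\gamma/8$.

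Let $J_e$ be the set of positions with estimate at least $3\gamma/8$. If $|J_e|>B$, replace it by the empty set. When the estimates are accurate, no replacement occurs, and $J_e$ contains every $i$ with $\Delta_{e,i}\ge\gamma/2$. Define
$$
\Lambda'_e=\Lambda_e\cup J_1\cup\dots\cup J_{e-1}.
$$
This is an efficient online filter of size $k+RB$.

**Step 3 (the potential rises).** Suppose that $\mathrm{Adv}(D)>\gamma$. Since $\Delta_{e,i}\le1$, equation (5.2) gives $\mathbb P[\Delta_{e(t),j}\ge\gamma/2]\ge\gamma/2$. On this event $j\notin\Lambda_{e(t)}$. Allowing for inaccurate estimates,
$$
\mathbb P\bigl[j\in J_{e(t)}\setminus\Lambda_{e(t)}\bigr]\ge3\gamma/8.
$$
If $j\in J_{e(t)}$, then $j\in\Lambda'_{e(t)}$ unless $e(t)$ is the first block whose list contains $j$. The round $t$ is independent of $j$ and of all the lists. It falls in that first block with probability at most $2/R\le\gamma/8$. Therefore
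$$
\mathbb P\bigl[j\in\Lambda'_{e(t)}\setminus\Lambda_{e(t)}\bigr]\ge\gamma/4.
$$
Since $\Lambda_e\subseteq\Lambda'_e$, the claim follows. ∎

**Proposition 5.6 (A weakly secure scheme).** Suppose that $I_0$ is infinite. Then there are an efficient scheme and an infinite set $I\subseteq I_0$ such that:

- the decryption advantage is at least $\delta/2$ for all large $\lambda\in I_0$;
- every efficient eavesdropper has advantage at most $\delta^2/8$ for all large $\lambda\in I$.

*Proof.* Start with the empty filter $\Lambda^0$ and the set $I_0$. Suppose that $\Lambda^m$ and $I_m$ have been defined. If some efficient $D$ has advantage greater than $\gamma$ against $\Pi_{\Lambda^m}$ at infinitely many lengths in $I_m$, let $I_{m+1}$ be those lengths and obtain $\Lambda^{m+1}$ from Lemma 5.5. Otherwise stop.

The filter $\Lambda^m$ has size at most $mRB$, and its potential on $I_m$ is at least $m\gamma/4$. Since $S\gamma/4>1$, the process stops at some $m<S$. The number of stages is constant, so the final filter is efficient. Take the scheme $\Pi_{\Lambda^m}$ and the set $I=I_m$. Security is the stopping condition, and decryption follows from Lemma 5.3. ∎

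**Theorem 5.7 (The output-length threshold).** For every $0<\delta\le1$ there is a constant $C_\delta$ with the following properties.

1. In the random-oracle model, every $\delta$-fragile instance satisfies $\ell>T/(C_\delta M^2)$ for all large $\lambda$.
2. In the standard model, a $\delta$-fragile instance with $\ell\le T/(C_\delta M^2)$ for all large $\lambda$ implies infinitely-often public-key encryption.

*Proof.* For part 1, suppose that $I_0$ is infinite, and take the scheme of Proposition 5.6. Alice sends a public key. Bob encrypts a uniform bit and outputs that bit, and Alice outputs the decryption. They agree with probability at least $1/2+\delta/4$.

By Fact 2.3 with $\varepsilon=\delta/8$, an efficient eavesdropper guesses Bob's bit with probability at least $1/2+\delta/8$, for all large $\lambda\in I_0$. Its advantage is at least $\delta/4>\delta^2/8$. This contradicts security on $I$.

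For part 2, apply Fact 2.4 to the scheme of Proposition 5.6, with $\alpha=\delta/2$ and $\beta=\delta^2/8$. ∎

For constant $M\ge2$ and $0<\delta<\kappa_M$, part 1 matches Remark 3.5. The least output length at which a random oracle permits fragility is $\Theta(T)$.

## 6 Discussion

**What the results say.** Closure dimension zero and an efficient constant-mistake generator do not together give efficient tolerance of one bad example. Short outputs do give some tolerance, unless infinitely-often public-key encryption exists. If it does not exist, then for every samplable instance with a deterministic efficient clean generator and $M^2\ell=o(T)$, and for every $\delta>0$, some efficient generator makes fewer than $\delta T$ expected mistakes at infinitely many lengths.

**Open problems.**

- Compact PIR is sufficient for fragility with short outputs, and infinitely-often public-key encryption is necessary. We do not know the exact assumption.
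- Theorem 5.7 treats constant failure rates. The optimal sublinear number of mistakes, as a function of $M$, $\ell$ and $T$, remains open in the random-oracle model.
- Our converse does not cover several corruptions, randomized clean generators with only an expected mistake bound, or streams chosen with unbounded access to the oracle.
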